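\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newcommand{\eps}{\varepsilon}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\code}[1]{\langle #1\rangle}
\newcommand{\Int}{\mathrm{INT}}
\newcommand{\Eq}{\mathrm{EQ}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{On Testing Conditional Decomposability\\ in Almost Quadratic Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Coordination control of discrete-event systems needs a specification that is conditionally decomposable. For $n$ components and a deterministic generator with states $Q$ and events $E$, the known test of this property takes time $O(n\cdot|E|\cdot|Q|^3)$. We give a deterministic test that takes time $O(|E|\cdot|Q|^2\cdot\alpha(|Q|))$ for every $n$, where $\alpha$ is the inverse Ackermann function. An exponent below two would give an exponent below two for the intersection emptiness problem of two deterministic automata. We also study separability with respect to fixed alphabets. The almost quadratic bound remains valid if their degree of cyclicity is two. If it is $d\ge3$, then separability is equivalent, under linear-time reductions, to the intersection emptiness problem of $d+1$ deterministic automata.

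\medskip\noindent
\emph{Keywords:} Discrete-event system, coordination control, conditional decomposability, separability, complexity.
\end{abstract}

\section{Introduction}\label{intro}
Supervisory control theory~\cite{RW87} models a plant and its specification by finite automata. If the plant consists of many components, one would like to compute a small supervisor for each of them. For this, the specification must first be divided among the components.

Willner and Heymann~\cite{WH91} call a language \emph{separable} if it is the parallel composition of its projections to the local alphabets. Many specifications are not separable, and the property is PSPACE-complete when the alphabets are part of the input~\cite{KM17}. Coordination control~\cite{KvS08} therefore works with \emph{conditional decomposability}, which is separability after a coordinator alphabet, containing all shared events, has been added to every local alphabet.

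Komenda, Masopust, and van Schuppen~\cite{KMS12} proved that conditional decomposability is decidable in time $O(n\cdot|E|\cdot|Q|^3)$, where $n$ is the number of components, and $Q$ and $E$ are the states and events of a generator $G$ for the specification. They test a language inclusion on three copies of $G$, once for each component. Lin et al.~\cite{LWSW17,LMWS19} developed the passage from $n$ alphabets to two into a general theory of reductions of distributions. Such reductions decrease the number of alphabets in a test, but they do not speed up the test for two alphabets. To our knowledge, no subcubic algorithm was known even for $n=2$.

In this paper, we decide conditional decomposability in time
\[
  O(|G|\cdot|Q|\cdot\alpha(|Q|))\,,
\]
where $|G|=O(|E|\cdot|Q|)$ is the total number of states, events, and transitions, and $\alpha$ is the inverse Ackermann function. Up to $\alpha$, this saves a factor of $n\cdot|Q|$, and it saves more for sparse generators. There are two ingredients. First, the inclusion is replaced by a symmetry of a product of only two copies of $G$. This symmetry is a counterpart for words of the exchange property of multivalued dependencies~\cite{Fagin77}. As it is an equality of languages, it can be checked by the method of Hopcroft and Karp~\cite{HK71}. Second, the $n$ symmetries are needed only on a chain of nested subalphabets, and we show that they can then be checked together, with one equation for each transition of the product.

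We also examine how far this improvement can go. Fix the alphabets, with at least two coordinator events and at least two components having an event outside the coordinator alphabet. Then conditional decomposability is linear-time equivalent to deciding $L_1\cap L_2=L_3\cap L_4$ for four deterministic automata. This includes the intersection emptiness problem of two automata, for which we know no algorithm with an exponent below two. For separability with respect to fixed alphabets, the relevant parameter is the degree of cyclicity $d\ge 2$ of database theory~\cite{Gyssens86,JCG94}. Our almost quadratic bound holds whenever $d=2$. Whenever $d\ge3$, separability is linear-time equivalent to the intersection emptiness problem of $d+1$ automata, so the saving of one copy of $G$ has no analogue there unless that problem becomes faster too. These results are reductions. They use no hardness hypothesis, and we do not claim unconditional time lower bounds.

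Section~\ref{prelim} fixes the notation. Section~\ref{test} presents the new test, and Section~\ref{ext} applies it to the extension of the coordinator alphabet. Section~\ref{rel} contains the reductions, and Section~\ref{concl} concludes with open questions.

\section{Preliminaries and definitions}\label{prelim}
We mostly follow the notation of~\cite{KMS12}. A \emph{generator} $G=(Q,E,\delta,q_0,F)$ is a deterministic finite automaton with a partial transition function. It \emph{marks} the language $L_m(G)=\{w\in E^*\mid\delta(q_0,w)\in F\}$. Its \emph{size} $|G|$ is $|Q|+|E|$ plus the number of transitions. The empty word is $\eps$.

For $X\subseteq E$, the \emph{projection} $P_X:E^*\to X^*$ erases the events outside $X$. Two words $u$ and $v$ \emph{agree on} $X$ if $P_X(u)=P_X(v)$. Let $E=E_1\cup\dots\cup E_n$, $n\ge2$, and write $P_i$ for $P_{E_i}$. The \emph{parallel composition} of languages $K_i\subseteq E_i^*$ is $\bigparallel_i K_i=\bigcap_iP_i^{-1}(K_i)$. A language $K\subseteq E^*$ is \emph{separable} with respect to $E_1,\dots,E_n$ if $K=\bigparallel_iP_i(K)$. In other words, $K$ must contain every word that, for each $i$, agrees on $E_i$ with some word of $K$. This holds if and only if $K$ is a parallel composition of some languages over $E_1,\dots,E_n$.

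\begin{definition}[Conditional decomposability]
Let $E_k\subseteq E$ be a possibly empty set that contains $E_i\cap E_j$ for all $i\ne j$, and put $E_{i+k}=E_i\cup E_k$. A language is \emph{conditionally decomposable} with respect to $E_1,\dots,E_n$, and $E_k$ if it is separable with respect to $E_{1+k},\dots,E_{n+k}$.
\end{definition}

The sets $A_i=E_i\setminus E_k$ of \emph{private events} are pairwise disjoint. If all of them are empty, every language is conditionally decomposable. Otherwise, the components with $A_i=\emptyset$ can be omitted. When stating running times, we thus assume that $n\le|E|$ and that the alphabets are given by a table saying, for each event, to which of $E_k,A_1,\dots,A_n$ it belongs.

The next two facts are standard.

\begin{lemma}\label{glue}
If $u$ and $v$ agree on $X\cap Y$, then some word agrees with $u$ on $X$ and with $v$ on $Y$.
\end{lemma}
\begin{proof}
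Write $P_X(u)=u_0c_1u_1\cdots c_ru_r$ and $P_Y(v)=v_0c_1v_1\cdots c_rv_r$, where $c_1\cdots c_r$ is the common projection to $X\cap Y$. Take $u_0v_0c_1u_1v_1\cdots c_ru_rv_r$.
\end{proof}

\begin{lemma}\label{mono}
Let $(X_i)$ and $(Y_j)$ be families of alphabets with union $E$ such that each $X_i$ is contained in some $Y_j$. A language separable with respect to $(X_i)$ is separable with respect to $(Y_j)$.
\end{lemma}
\begin{proof}
Words that agree on $Y_j$ agree on every subset of $Y_j$.
\end{proof}

Running times refer to a word RAM. We use the union-find structure, which performs $M\ge N$ operations on a partition of $N$ elements in time $O(M\cdot\alpha(N))$~\cite{Tarjan75}. Note that $\alpha(N^2)=O(\alpha(N))$.

\section{Almost quadratic test of conditional decomposability}\label{test}
Let $K=L_m(G)$. The empty language is conditionally decomposable, so we assume that $K\ne\emptyset$. We write two words of $K$ on two tracks, synchronized on the coordinator events, and let the tracks exchange the private events of one component.

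\begin{example}\label{ex1}
Let $E_1=\{a,c\}$, $E_2=\{b,c\}$, $E_k=\{c\}$, and $K=\{ac,bc\}$. The sequence $(a,\eps)(\eps,b)(c,c)$ has the tracks $ac$ and $bc$, both in $K$. Exchanging the private events of the second component gives $(a,\eps)(b,\eps)(c,c)$, with the tracks $abc$ and $c$. These words lie in the parallel composition of the projections of $K$, but not in $K$. \hfill$\diamond$
\end{example}

The formal construction is as follows.
\begin{enumerate}
\item Let $\Gamma=\{(a,a)\mid a\in E\}\cup\{(a,\eps),(\eps,a)\mid a\in E\setminus E_k\}$. The two \emph{tracks} of a word over $\Gamma$ are the concatenations of the first and of the second coordinates of its letters.
\item The \emph{level} $\ell(e)$ of a letter $e=(a,a)$ is $0$, even if $a$ is private. The level of $(a,\eps)$ and $(\eps,a)$ is $i$ if $a\in A_i$. Let $\Gamma_j$ be the set of letters of level at most $j$.
\item For $1\le j\le n$, let $\sigma_j$ be the permutation of $\Gamma$ that exchanges $(a,\eps)$ and $(\eps,a)$ for all $a\in A_j$ and fixes the other letters. Let $\sigma_0$ be the identity. These maps are extended to words and languages letter by letter.
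\item Let $H$ be the generator over $\Gamma$ with states $Q\times Q$, initial state $h_0=(q_0,q_0)$, marked states $F\times F$, and transitions $(p,q)\cdot(x,y)=(\delta(p,x),\delta(q,y))$ whenever both coordinates are defined. We delete from $H$ all states from which no marked state is reachable.
\end{enumerate}
Thus, $L_m(H)$ consists of the words over $\Gamma$ with both tracks in $K$.

\begin{theorem}\label{char}
The following conditions are equivalent.
\begin{enumerate}
\item $K$ is conditionally decomposable with respect to $E_1,\dots,E_n$, and $E_k$.
\item $\sigma_j(L_m(H))=L_m(H)$, for $j=1,\dots,n$.
\item $\sigma_j(L_m(H)\cap\Gamma_j^*)\subseteq L_m(H)$, for $j=1,\dots,n$.
\end{enumerate}
\end{theorem}
\begin{proof}
Assume~1, and let $x\in L_m(H)$. Each track of $\sigma_j(x)$ agrees with the opposite track of $x$ on $E_{j+k}$, and with the same track of $x$ on $E_{i+k}$ for $i\ne j$. Hence both tracks of $\sigma_j(x)$ are in $K$. As $\sigma_j$ is an involution, 2 follows. Clearly, 2 implies~3.

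Assume~3. Put $B_j=E_k\cup A_j\cup\dots\cup A_n$ and $D_j=E_k\cup A_1\cup\dots\cup A_j$, so that $B_{n+1}=D_0=E_k$. We prove~1 in three steps.

\smallskip
\emph{Step A. Let $1\le j\le n$ and $u,v\in K$. If $z$ agrees with $u$ on $E\setminus A_j$ and with $v$ on $B_j$, then $z\in K$.}

Write $z=z_0b_1z_1\cdots b_rz_r$ and $v=v_0b_1v_1\cdots b_rv_r$, where $b_t\in B_j$ and the words $z_t,v_t$ are over $A_1\cup\dots\cup A_{j-1}$. We form a word over $\Gamma_j$ from left to right. The events $a$ of $z_t$ are written as $(a,\eps)$, and those of $v_t$ as $(\eps,a)$. The event $b_t$ is written as $(\eps,b_t)$ if $b_t\in A_j$, and as $(b_t,b_t)$ otherwise. The second track is now $v$, and the first is $P_{E\setminus A_j}(z)=P_{E\setminus A_j}(u)$. By inserting letters $(a,\eps)$ with $a\in A_j$, we obtain a word $x\in\Gamma_j^*$ with the tracks $u$ and $v$. The map $\sigma_j$ moves the inserted events to the second track and the events $b_t\in A_j$ to the first. The first track of $\sigma_j(x)$ is therefore $z$, and $z\in K$ by~3.

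\smallskip
\emph{Step B. Let $1\le j\le n+1$ and $u,v\in K$. If $z$ agrees with $u$ on $D_{j-1}$ and with $v$ on $B_j$, then $z\in K$.}

We use downward induction on $j$. For $j=n+1$, we have $z=u$. Let $j\le n$. Since $(E\setminus A_j)\cap D_j=D_{j-1}$, Lemma~\ref{glue} gives a word $z'$ that agrees with $z$ on $E\setminus A_j$ and with $u$ on $D_j$. Then $z'$ agrees with $v$ on $B_{j+1}$, so $z'\in K$ by the induction hypothesis. Step~A applied to $z'$ and $v$ gives $z\in K$.

\smallskip
\emph{Step C. If $w\in\bigparallel_iP_{E_{i+k}}(K)$ and $1\le j\le n$, then $w$ agrees on $D_j$ with a word of $K$.}

This holds for $j=1$, because $D_1=E_{1+k}$. For $j>1$, let $u\in K$ agree with $w$ on $D_{j-1}$, and let $v\in K$ agree with $w$ on $E_{j+k}=D_j\cap B_j$. By Lemma~\ref{glue}, some word agrees with $w$ on $D_j$ and with $v$ on $B_j$. It belongs to $K$ by Step~B.

\smallskip
Since $D_n=E$, Step~C for $j=n$ proves~1.
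\end{proof}

Condition~2 can be checked by $n$ equivalence tests on generators with at most $|Q|^2$ states. To remove the factor $n$, we use both conditions. Algorithm~\ref{alg} checks only consequences of condition~2, but enough of them to imply condition~3.

For a state $h$ of $H$, let $\LL(h)$ be the language marked from $h$; it is nonempty. If $h\cdot x$ is undefined, put $\LL(h\cdot x)=\emptyset$. In either case, $\LL(h\cdot x)=\{y\mid xy\in\LL(h)\}$.

The algorithm explores $H$ in rounds $j=0,1,\dots,n$, and in round $j$ it may use the letters of $\Gamma_j$. For each visited state $h$, it stores the round $\ell(h)$ of the first visit and a single state $\pi(h)$, which is meant to mark the image of $\LL(h)$ under $\sigma_{\ell(h)}$. The later exchanges are meant to leave $\LL(h)$ unchanged. Accordingly, we write
\[
  \pi_i(h)=\begin{cases}\pi(h),&\text{if } i=\ell(h),\\ h,&\text{if } i>\ell(h).\end{cases}
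\]
The lists $T_0,\dots,T_n$ and $S$ are initially empty, and the union-find structure starts with every state of $H$ in its own class. A rejection stops the whole computation.

\begin{algorithm}[ht]
\caption{Test of conditional decomposability for $n$ components.}\label{alg}
\begin{algorithmic}[1]
\State Compute $H$ and call \Call{Visit}{$h_0,0,h_0$}
\For{$j=0,1,\dots,n$}
  \While{$T_j$ is nonempty}
    \State Remove a transition $(h,e,g)$ from $T_j$
    \State $g'\gets\pi_j(h)\cdot\sigma_j(e)$; \textbf{reject} if $g'$ is undefined
    \If{$g$ has not been visited}
      \State \Call{Visit}{$g,j,g'$}
    \Else
      \State \Call{Merge}{$\pi_j(g),g'$}\label{l:merge}
    \EndIf
  \EndWhile
\EndFor
\While{$S$ is nonempty}\label{l:closure}\Comment{The closure of Hopcroft and Karp~\cite{HK71}.}
  \State Remove a pair $(p,q)$ from $S$
  \ForAll{transitions $(p,e,p')$ of $H$}
    \State $q'\gets q\cdot e$; \textbf{reject} if $q'$ is undefined
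    \State \Call{Merge}{$p',q'$}
  \EndFor
\EndWhile
\State \textbf{accept}
\Statex
\Procedure{Visit}{$g,j,g'$}
  \State \textbf{reject} if exactly one of $g$ and $g'$ is marked
  \State Declare $g$ visited; $\ell(g)\gets j$; $\pi(g)\gets g'$
  \State Add each transition $(g,e,g\cdot e)$ of $H$ to the list $T_{\max(j,\ell(e))}$
\EndProcedure
\Statex
\Procedure{Merge}{$p,q$}
  \If{$p$ and $q$ are in different classes}
    \State \textbf{reject} if they differ in marking or in the number of outgoing transitions
    \State Unite their classes and add $(p,q)$ to $S$
  \EndIf
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{sound}
If $K$ is conditionally decomposable, then Algorithm~\ref{alg} never rejects.
\end{lemma}
\begin{proof}
We show that every visited state $h$ satisfies
\begin{equation}\label{inv}
  \LL(\pi_i(h))=\sigma_i(\LL(h))\qquad\text{for }\ell(h)\le i\le n\,.
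\end{equation}
For $h_0$, this is condition~2 of Theorem~\ref{char}. Let $(h,e,g)$ be removed from $T_j$. Then $j=\max(\ell(h),\ell(e))$, and (\ref{inv}) for $h$ gives
\begin{equation}\label{step}
  \LL(\pi_i(h)\cdot\sigma_i(e))=\sigma_i(\LL(g))\qquad\text{for }j\le i\le n\,.
\end{equation}
For $i=j$, this reads $\LL(g')=\sigma_j(\LL(g))$. Hence $g'$ is defined, and it is marked if and only if $g$ is. For $i>j$, we have $\pi_i(h)=h$ and $\sigma_i(e)=e$, so (\ref{step}) reads $\LL(g)=\sigma_i(\LL(g))$. Thus, if $g$ is visited now, it satisfies~(\ref{inv}). If $g$ was visited earlier, then $\ell(g)\le j$, and (\ref{inv}) for $g$ gives $\LL(\pi_j(g))=\LL(g')$.

Consequently, the two arguments of \textsc{Merge} on line~\ref{l:merge} mark the same language. Since every state marks a nonempty language, two such states have the same marking and the same outgoing letters. Their successors under a common letter again mark the same language. By induction, neither \textsc{Merge} nor the loop on line~\ref{l:closure} rejects.
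\end{proof}

\begin{lemma}\label{complete}
If Algorithm~\ref{alg} accepts, then $K$ is conditionally decomposable.
\end{lemma}
\begin{proof}
Let $\sim$ be the final equivalence of the union-find structure. Consider a pair $(p,q)$ that was added to $S$. The two states have the same marking and equally many outgoing letters, and each outgoing letter $e$ of $p$ is an outgoing letter of $q$ with $p\cdot e\sim q\cdot e$. In particular, they have the same outgoing letters. These pairs generate $\sim$, so all pairs $p\sim q$ have these properties. By induction on the length of words, $p\sim q$ implies $\LL(p)=\LL(q)$.

Fix $i\in\{1,\dots,n\}$. We claim that if $x\in\Gamma_i^*$ and $h=h_0\cdot x$ is defined, then $h$ is visited, $\ell(h)\le i$, and
\begin{equation}\label{claim}
  \LL(\pi_i(h))=\LL(h_0\cdot\sigma_i(x))\,.
\end{equation}
This is clear for $x=\eps$. Assume it for $x$, and let $e\in\Gamma_i$ be such that $g=h\cdot e$ is defined. The transition $(h,e,g)$ is processed in round $j=\max(\ell(h),\ell(e))\le i$. Hence $g$ is visited and $\ell(g)\le j$. Moreover,
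\[
  \LL(\pi_i(g))=\LL(\pi_i(h)\cdot\sigma_i(e))\,.
\]
Indeed, if $j=i$, the algorithm either defines $\pi_i(g)$ to be $\pi_i(h)\cdot\sigma_i(e)$ or merges these two states. If $j<i$, both states are equal to $g$. Together with (\ref{claim}) for $x$, this proves (\ref{claim}) for $xe$.

Now let $x\in L_m(H)\cap\Gamma_i^*$. The state $h=h_0\cdot x$ is marked, and so is $\pi_i(h)$ by the test in \textsc{Visit}. By~(\ref{claim}), $\sigma_i(x)\in L_m(H)$. This is condition~3 of Theorem~\ref{char}.
\end{proof}

We can now state the main result.

\begin{theorem}\label{main}
For every $n\ge2$, conditional decomposability of $L_m(G)$ with respect to $E_1,\dots,E_n$, and $E_k$ can be decided deterministically in time $O(|G|\cdot|Q|\cdot\alpha(|Q|))$ and space $O(|G|\cdot|Q|)$. The constants depend neither on $n$ nor on the alphabets. In particular, the time is $O(|E|\cdot|Q|^2\cdot\alpha(|Q|))$.
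\end{theorem}
\begin{proof}
By Lemmas~\ref{sound} and~\ref{complete}, it remains to bound the resources of Algorithm~\ref{alg}. If $G$ has $t_a\le|Q|$ transitions under an event $a$, they give rise to at most $t_a^2+2t_a|Q|\le3t_a|Q|$ transitions of $H$. Thus, $H$ has size $O(|G|\cdot|Q|)$. It is constructed within this time, including the backward search that deletes states. A value $h\cdot e$ is found in constant time from the transition table of $G$ and a table of the deleted states, which have $|E|\cdot|Q|$ and $|Q|^2$ entries.

Each state is visited at most once. Hence each transition of $H$ enters the lists $T_j$ at most once and causes at most one call on line~\ref{l:merge}. All states of a class have the same number of outgoing transitions. A final class of $c$ states, with $t$ outgoing transitions each, was formed by $c-1$ unions, and these cause at most $(c-1)t$ calls in the loop on line~\ref{l:closure}. Summing over the classes, this loop makes no more calls than $H$ has transitions. Altogether, there are $O(|G|\cdot|Q|)$ elementary steps and union-find operations on at most $|Q|^2$ elements.
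\end{proof}

\begin{example}
The language of Example~\ref{ex1} is marked by the generator with the transitions $\delta(0,a)=\delta(0,b)=1$ and $\delta(1,c)=2$, initial state $0$, and marked state $2$. The states with $\ell(h)=0$ are $(0,0)$, $(1,1)$, and $(2,2)$. Round~1 visits $(1,0)$ and $(0,1)$, and $\pi$ maps each of them to the other. In round~2, the transition from $(1,0)$ under $(\eps,b)$ is processed. As $\pi_2((1,0))=(1,0)$ has no transition under $(b,\eps)$, the algorithm rejects. \hfill$\diamond$
\end{example}

\section{Extension of the coordinator alphabet}\label{ext}
If the test fails, one looks for a set $E_k'$ with $E_k\subseteq E_k'\subseteq E$ such that $K$ is conditionally decomposable with respect to $E_1,\dots,E_n$, and $E_k'$. We call such a set an \emph{extension}. For $n=2$, the algorithm of~\cite{KMS12} finds an extension, not necessarily a minimal one, in time $O(|E|^2\cdot|Q|^3)$. Theorem~\ref{main} and the usual greedy deletion give more.

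\begin{corollary}
For every $n\ge2$, an extension that is minimal with respect to inclusion can be computed in time $O(|E|\cdot|G|\cdot|Q|\cdot\alpha(|Q|))$.
\end{corollary}
\begin{proof}
Start with the extension $E$. Consider the events of $E\setminus E_k$ in turn, and delete an event if the remaining set is still an extension. This takes at most $|E|$ tests. Suppose that the result $Y$ properly contains an extension $X$, and let $a\in Y\setminus X$. The set tested when $a$ was considered contained $X$, so it was an extension by Lemma~\ref{mono}. Then $a$ was deleted, which is a contradiction.
\end{proof}

This does not conflict with the NP-hardness of the minimal extension problem~\cite{KMS15}. Although that result is phrased in terms of inclusion in~\cite{KMS12,KMS15}, its proof concerns the minimum cardinality, and it is stated in this way in~\cite{KM17}.

\section{Relationship of separability to the intersection of automata}\label{rel}
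In this section, the alphabets are fixed and the input is the generator alone. Constants may depend on the alphabets. We compare separability with two problems in which the languages are given by generators over $\{0,1\}$ with $m$ states in total:
\begin{itemize}
\item $\Int_r$: decide whether $L_1\cap\dots\cap L_r=\emptyset$;
\item $\Eq$: decide whether $L_1\cap L_2=L_3\cap L_4$.
\end{itemize}
The product construction solves $\Int_r$ in time $O(m^r)$. For the consequences that faster algorithms would have, see~\cite{KLV03,Wehar25,DDFMW25}. The problem $\Eq$ contains $\Int_2$ as the case $L_3=\emptyset$.

Any other fixed alphabet can be replaced by $\{0,1\}$ in linear time, by means of a code of constant length. Moreover, a constant number of instances of one of these problems can be combined into an instance that is positive if and only if all of them are. To do so, prefix the languages of each instance with a separate new letter and take unions.

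The following decomposition is the hinge decomposition of database theory~\cite{Gyssens86,JCG94}. For a set $I$ of indices, let $E_I=\bigcup_{i\in I}E_i$.

\begin{definition}[Degree of cyclicity]
A \emph{split} of $N\subseteq\{1,\dots,n\}$ is a partition of $N$ into nonempty sets $I$, $\{s\}$, and $J$ such that $E_I\cap E_J\subseteq E_s$. Its \emph{parts} are $I\cup\{s\}$ and $J\cup\{s\}$. Starting from $\{1,\dots,n\}$, replace a set by the two parts of a split for as long as possible. The resulting sets are the \emph{blocks}, and the \emph{degree of cyclicity} $d$ is the largest size of a block.
\end{definition}

We fix one sequence of splits; the proofs apply to any choice. Every block has at least two elements, and a split preserves the sum of the numbers $|N|-1$. Hence there are at most $n-1$ blocks. The first item of the next lemma is a reduction of distributions in the sense of~\cite{LWSW17,LMWS19}, and its relational analogue is in~\cite{Gyssens86}. We include a proof for completeness.

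\begin{lemma}\label{blocks}
The blocks have the following properties.
\begin{enumerate}
\item Each block $N$ can be given a family of $|N|$ alphabets with union $E$, so that a language is separable with respect to $E_1,\dots,E_n$ if and only if it is separable with respect to each of these families.
\item If $N$ is a block, then a language $K\subseteq E_N^*$ is separable with respect to $E_1,\dots,E_n$ if and only if it is separable with respect to $(E_i)_{i\in N}$.
\end{enumerate}
\end{lemma}
\begin{proof}
For item~1, we give every set $N$ that occurs during the splitting a family $(Y_i)_{i\in N}$ with union $E$, such that $E_i\subseteq Y_i$ and $Y_i\cap Y_j=E_i\cap E_j$ for $i\ne j$. Initially, $Y_i=E_i$. At a split, we have $Y_I\cap Y_J\subseteq E_s$. The part $I\cup\{s\}$ receives the alphabets $Y_i$, $i\in I$, and $Y_s\cup Y_J$. The part $J\cup\{s\}$ receives $Y_j$, $j\in J$, and $Y_s\cup Y_I$. The conditions on the families are preserved.

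By Lemma~\ref{mono}, separability for the old family implies separability for the two new ones. Conversely, let $K$ be separable for both new families, and let $w$ agree on each $Y_i$, $i\in N$, with a word of $K$. Choose $v\in K$ that agrees with $w$ on $Y_s$. By Lemma~\ref{glue}, some word $w'$ agrees with $w$ on $Y_s\cup Y_I$ and with $v$ on $Y_s\cup Y_J$. The first new family gives $w'\in K$, and then the second gives $w\in K$.

For item~2, we claim that for every occurring set $N$ and every $j\le n$, there is an $i\in N$ with $E_j\cap E_N\subseteq E_i$. This is true initially. On passing to a part $I\cup\{s\}$, an index $i\in J$ can be replaced by $s$, and the other part is symmetric. Now, every word of $\bigparallel_{j=1}^nP_j(K)$ is over $E_N$. For words over $E_N$, the claim shows that the conditions for $j\notin N$ follow from those for $i\in N$. Hence the two parallel compositions are equal.
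\end{proof}

\subsection{Degree of cyclicity two}

\begin{theorem}\label{two}
Fix alphabets $E_1,\dots,E_n$ with degree of cyclicity two.
\begin{enumerate}
\item Separability is decidable in time $O(|Q|^2\cdot\alpha(|Q|))$, and it reduces to $\Eq$ in linear time.
\item If no alphabet is contained in another and some two alphabets share at least two events, then $\Eq$ reduces to separability in linear time.
\item If the alphabets are pairwise disjoint, then separability is decidable in time $O(|Q|\log|Q|)$.
\end{enumerate}
\end{theorem}
\begin{proof}
For item~1, Lemma~\ref{blocks} leaves at most $n-1$ tests with two alphabets. Each is a test of conditional decomposability in which $E_k$ is the intersection of the two alphabets, so Theorem~\ref{main} applies. Further, $L_m(H)$ is the intersection of two languages, one for each track, and each is marked by a generator with $|Q|$ states. Hence the equalities in condition~2 of Theorem~\ref{char} are instances of $\Eq$.

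For item~2, suppose that a split separates two indices $i\in I$ and $j\in J$. Then $E_i\cap E_j\subseteq E_i\cap E_s$. By induction, some block $\{i,j\}$ satisfies $|E_i\cap E_j|\ge2$. Call two of the shared events $0$ and $1$, and choose $a\in E_i\setminus E_j$ and $b\in E_j\setminus E_i$. For an instance of $\Eq$, a generator for
\[
  K=L_1\cup\{ab,ba\}L_2\cup aL_3\cup bL_4
\]
can be constructed in linear time. We have $P_i(K)=(L_1\cup L_4)\cup a(L_2\cup L_3)$ and $P_j(K)=(L_1\cup L_3)\cup b(L_2\cup L_4)$. Therefore,
\[
  P_i(K)\parallel P_j(K)=K\cup\{\eps,ab,ba\}(L_3\cap L_4)\cup\{a,b\}(L_1\cap L_2)\,.
\]
This language equals $K$ if and only if $L_1\cap L_2=L_3\cap L_4$. Item~2 of Lemma~\ref{blocks} completes the reduction.

For item~3, assume that $K=L_m(G)$ is nonempty, and find $v\in K$ of length less than $|Q|$. Put $K_i=\{x\in E_i^*\mid P_{E\setminus E_i}(v)\,x\in K\}$. If $K$ is separable, then $K_i=P_i(K)$. Hence $K$ is separable if and only if $K=\bigparallel_iK_i$, and we reject if some $K_i$ is empty. A generator for $K_i$ arises from $G$ by changing the initial state and keeping only the events of $E_i$. Minimize it in time $O(|Q|\log|Q|)$~\cite{Hopcroft71}, and let $r_i$ be the number of nonempty left quotients of $K_i$.

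The nonempty left quotients of $\bigparallel_iK_i$ are exactly the parallel compositions of nonempty left quotients of the $K_i$. These compositions are pairwise different, since their projections recover the factors. We may thus reject if $r_1\cdots r_n>|Q|$. Otherwise, the parallel composition of the minimal generators has at most $|Q|$ states, and we compare it with $G$ in time $O(|Q|\cdot\alpha(|Q|))$~\cite{HK71,Tarjan75}.
\end{proof}

\begin{corollary}\label{opt}
Fix $E_1,\dots,E_n$, and $E_k$ such that $|E_k|\ge2$ and at least two components have a private event. Then conditional decomposability is equivalent to $\Eq$ under linear-time reductions. In particular, a test in time $O(|Q|^{2-\eta})$, $0<\eta\le1$, would solve $\Int_2$ in time $O(m^{2-\eta})$.
\end{corollary}
\begin{proof}
Omit the components without private events. The remaining alphabets $E_{i+k}$ are pairwise incomparable, and any two of them intersect in $E_k$. Every set of at least three indices then has a split, and Theorem~\ref{two} applies.
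\end{proof}

\subsection{Degree of cyclicity at least three}
In a larger block, there may be no event common to all alphabets, and two components may share only a single event. We therefore need a way to make all components read the same input. It will be encoded in the order of events.

\begin{lemma}\label{conn}
Let $N$ be a block with at least three elements.
\begin{enumerate}
\item For each $s\in N$, the graph on $N\setminus\{s\}$ that joins $i$ and $j$ if $E_i\cap E_j\not\subseteq E_s$ is connected.
\item For each event $a$, the graph on $N$ that joins $i$ and $j$ if $E_i\cap E_j\not\subseteq\{a\}$ is connected.
\end{enumerate}
\end{lemma}
\begin{proof}
Item~1 says that $N$ has no split. If item~2 fails, then $N$ is a disjoint union of nonempty sets $I$ and $J$ with $E_I\cap E_J\subseteq\{a\}$, where we may assume that $|I|\ge2$. Choose $s\in I$, with $a\in E_s$ if $a\in E_I$. Then $I\setminus\{s\}$, $\{s\}$, $J$ is a split, which is a contradiction.
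\end{proof}

For the following construction and the next two lemmas, assume that $\{1,\dots,d\}$, $d\ge3$, is a block and that $E=E_1\cup\dots\cup E_d$. Let $C$ be the set of events that belong to at least two of these alphabets.
\begin{enumerate}
\item Let $\Lambda$ be the set of triples $(a,i,j)$ with $i\ne j$ and $a\in E_i\cap E_j$. Fix an order on $\Lambda$, and let $M=|\Lambda|$.
\item Let $\lambda=(a,i,j)\in\Lambda$. By item~2 of Lemma~\ref{conn}, there are indices $i=i_0,i_1,\dots,i_r=j$ and events $b_1,\dots,b_r$ different from $a$ with $b_t\in E_{i_{t-1}}\cap E_{i_t}$. Take $r\ge1$ minimal, so that the events $b_t$ are distinct. Let $y$ list the remaining events of $E$, and put
\[
  u_\lambda^0=a\,b_1\cdots b_r\,y\,,\qquad u_\lambda^1=b_1\cdots b_r\,a\,y\,.
\]
Both words are permutations of $E$, and they differ only in the position of $a$.
\item For $X\subseteq C$, let $\code X$ be the concatenation, over all $\lambda=(a,i,j)\in\Lambda$, of $u_\lambda^1$ if $a\in X$ and of $u_\lambda^0$ if $a\notin X$. Extend $\code{\cdot}$ to a morphism from $(2^C)^*$ to $E^*$. The $p$th letter of a word $z\in(2^C)^*$ is denoted by $z[p]$.
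\end{enumerate}

\begin{lemma}\label{coding}
The morphism has the following properties.
\begin{enumerate}
\item If $X\cap E_j=X'\cap E_j$, then $\code X$ and $\code{X'}$ agree on $E_j$.
\item Suppose that a word $w$ agrees with $\code{z_j}$ on $E_j$, for $j=1,\dots,d$. Then $z_1,\dots,z_d$ have the same length. Moreover, for all $i\ne j$, all $a\in E_i\cap E_j$, and all positions $p$, we have $a\in z_i[p]$ if and only if $a\in z_j[p]$.
\item If $\code z$ and $\code{z'}$ agree on each of $E_1,\dots,E_d$, then $z=z'$.
\end{enumerate}
\end{lemma}
\begin{proof}
In item~1, corresponding factors of the two words differ at most in the position of an event outside $E_j$.

In item~2, each event of $E_j$ occurs $M|z_j|$ times in $w$. The alphabets are connected through shared events, so the lengths are equal. Suppose that $a\notin z_i[p]$ and $a\in z_j[p]$, and let $\lambda=(a,i,j)$. Each of $\code{z_1},\dots,\code{z_d}$ is a concatenation of permutations of $E$. Let the $q$th permutation be the one that belongs to the position $p$ and the triple $\lambda$. We compare the $q$th occurrences of $a,b_1,\dots,b_r$ in $w$. The projection to $E_i$ shows that $a$ precedes $b_1$. For $1\le t<r$, the projection to $E_{i_t}$ shows that $b_t$ precedes $b_{t+1}$, since this holds in both $u_\lambda^0$ and $u_\lambda^1$. The projection to $E_j$ shows that $b_r$ precedes $a$. This is a contradiction. The other implication follows by exchanging $i$ and $j$.

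For item~3, let $a\in C$, say $a\in E_i\cap E_j$ with $i\ne j$. Apply item~2 with $w=\code z$, with $z_i=z$, and with $z'$ at all other indices. Then $|z|=|z'|$, and $a$ occurs in the same letters of $z$ and $z'$.
\end{proof}

For $Z\subseteq(2^C)^*$, let $K_Z$ be the set of words $w\in E^*$ for which there is a single $z\in Z$ such that $w$ agrees with $\code z$ on each of $E_1,\dots,E_d$.

\begin{lemma}\label{queue}
A generator for $K_Z$ can be constructed in linear time from a generator for $Z$.
\end{lemma}
\begin{proof}
A state consists of a state of the generator for $Z$ and of $d$ queues, which are initially empty. An event $a$ is appended to every queue $j$ with $a\in E_j$. If every queue $j$ now holds at least $M|E_j|$ events, the first $M|E_j|$ events are removed from each queue $j$. The removed words must be $P_1(\code X),\dots,P_d(\code X)$ for a letter $X$, which is unique by Lemma~\ref{coding}, and the generator for $Z$ then reads $X$. If this is impossible, the transition is undefined. A state is marked if its queues are empty and its first component is marked.

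After each step, some queue $j$ holds fewer than $M|E_j|$ events, because a queue that was this short before a step with a removal is empty after it. A marked word clearly belongs to $K_Z$. Conversely, on a word of $K_Z$ with witness $z$, the removals decode the letters of $z$ in order, and the preceding observation shows that all of them are decoded in the end. Thus, the construction marks $K_Z$.

It remains to bound the queues on prefixes of words of $K_Z$. The projection of such a prefix to $E_j$ is a prefix of a concatenation of permutations of $E_j$. Hence the numbers of occurrences of two events of $E_j$ differ by at most one. By connectivity, the numbers of occurrences of any two events differ by at most $d$. A removal consumes exactly $M$ occurrences of each event. Before each step, some event has fewer than $M$ unconsumed occurrences, since some queue is short. So no event ever has more than $M+d$ unconsumed occurrences, and we may restrict queue $j$ to length $(M+d)|E_j|$. The number of queue contents is then a constant.
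\end{proof}

\begin{theorem}\label{cyclic}
For any fixed alphabets $E_1,\dots,E_n$ with degree of cyclicity $d\ge3$, separability is equivalent to $\Int_{d+1}$ under linear-time reductions.
\end{theorem}
\begin{proof}
We first reduce separability to $\Int_{d+1}$. By Lemma~\ref{blocks}, it is enough to treat a family $Y_1,\dots,Y_d$ with union $E$; a smaller family is padded by repeating an alphabet. We use the renaming of~\cite{KMS12}. For each $i$, take a copy of $G$ in which the events outside $Y_i$ are replaced by new events used only in this copy. Take also a generator for $E^*\setminus L_m(G)$. In each of these $d+1$ generators, add self-loops for all events outside its own alphabet. They mark a common word if and only if some $w\notin L_m(G)$ agrees on each $Y_i$ with a word of $L_m(G)$.

For the converse, Lemma~\ref{blocks} allows us to work in a block of size $d$, which we take to be $\{1,\dots,d\}$. After complementing one generator, an instance of $\Int_{d+1}$ asks whether
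\begin{equation}\label{incl}
  L_1\cap\dots\cap L_d\subseteq L_0\,.
\end{equation}
Identify the bits $0$ and $1$ with the letters $\emptyset$ and $C$ of $2^C$. Let $t_0$ be the word of $d$ letters $\emptyset$. For $1\le s\le d$, let $t_s$ arise from $t_0$ by changing the $s$th letter to $C\setminus E_s$. These words imitate the tableau of a join dependency~\cite{ABU79}. They are pairwise different, since $C\setminus E_s\ne\emptyset$ by item~1 of Lemma~\ref{conn}. By item~1 of Lemma~\ref{coding},
\begin{equation}\label{blind}
  \code{t_s}\text{ and }\code{t_0}\text{ agree on }E_s\,.
\end{equation}
Let $Z=\bigcup_{s=0}^dt_sL_s$. By Lemma~\ref{queue}, a generator for $K_Z$ is computable in linear time. We show that $K_Z$ is separable if and only if (\ref{incl}) holds.

Let $K_Z$ be separable, and let $x\in L_1\cap\dots\cap L_d$. By~(\ref{blind}), the word $\code{t_0x}$ agrees on each $E_s$ with $\code{t_sx}\in K_Z$. Hence it lies in $K_Z$. Item~3 of Lemma~\ref{coding} gives $t_0x\in Z$, that is, $x\in L_0$.

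Now assume~(\ref{incl}), and let $w\in\bigparallel_jP_j(K_Z)$. For each $j$, there are $\tau(j)\in\{0,\dots,d\}$ and $x_j\in L_{\tau(j)}$ such that $w$ agrees with $\code{t_{\tau(j)}x_j}$ on $E_j$. By item~2 of Lemma~\ref{coding} and connectivity, all the words $x_j$ are equal to one word $x$. There are two cases.

First, suppose that $\tau(j)\in\{0,j\}$ for all $j$. By~(\ref{blind}), $w$ agrees with $\code{t_0x}$ on every alphabet. If some $\tau(j)$ is $0$, then $x\in L_0$. Otherwise, $x\in L_1\cap\dots\cap L_d$, and $x\in L_0$ by~(\ref{incl}). Hence $w\in K_Z$.

Second, suppose that $\tau(j)=s\notin\{0,j\}$ for some $j$. If $E_i$ shares with $E_j$ an event outside $E_s$, then item~2 of Lemma~\ref{coding} shows that the $s$th letter of $t_{\tau(i)}$ is nonempty, so $\tau(i)=s$. Repeating this along the connected graph in item~1 of Lemma~\ref{conn}, we get $\tau(i)=s$ for all $i\ne s$. If $\tau(s)=s'\notin\{0,s\}$, the same argument gives $\tau(i)=s'$ for all $i\ne s'$. This is impossible, because $d\ge3$ provides an index different from $s$ and $s'$. Thus, $\tau(s)\in\{0,s\}$, and by~(\ref{blind}) the word $w$ agrees with $\code{t_sx}$ on every alphabet. As $x=x_j\in L_s$, we again have $w\in K_Z$.
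\end{proof}

\begin{example}
The chain $\{a,b\}$, $\{b,c\}$, $\{c,e\}$ has degree of cyclicity two, so separability with respect to it is decidable in almost quadratic time. The triangle $\{a,b\}$, $\{b,c\}$, $\{c,a\}$ has no split. Separability with respect to it is therefore equivalent to the intersection emptiness problem of four automata, although there are only three events. \hfill$\diamond$
\end{example}

\section{Conclusion}\label{concl}
Conditional decomposability can be tested on two copies of the generator, in one search and one union-find closure, whatever the number of components. This lowers the time from $O(n\cdot|E|\cdot|Q|^3)$ to $O(|G|\cdot|Q|\cdot\alpha(|Q|))$, and any further decrease of the exponent would carry over to the intersection of two automata. For separability with respect to fixed alphabets, the almost quadratic bound holds for degree of cyclicity two, while degree $d\ge3$ gives exactly the complexity of $\Int_{d+1}$.

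Two questions remain open. We do not know whether $\Eq$ reduces to $\Int_2$ in almost linear time. Also, if the degree of cyclicity is two and the alphabets are not pairwise disjoint, but no two of them share more than one event, we have proved only the upper bound. This includes conditional decomposability with a single coordinator event.

\end{document}
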